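\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Uad}{\mathcal U^{t,y}_{\mathrm{ad}}}

\begin{document}

\title[A short proof of the level-set formula for pumped storage]{A short proof of the level-set formula for pumped hydroelectric production with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Picarelli and Vargiolu that recovers the value of a two-reservoir pumped storage plant from the zeros of the value function of an unconstrained control problem. As in their work, the price is a nonnegative diffusion with Lipschitz coefficients, the production function is continuous and concave, and no controllability is assumed. We first minimize explicitly over the auxiliary martingale control. In the remaining convex problem, almost optimal controls of almost least norm form a Cauchy sequence, by the parallelogram identity. Weak compactness, Mazur's theorem and the extraction of subsequences are not needed.
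\end{abstract}

\maketitle

\section{Introduction}

A pumped hydroelectric plant stores energy by lifting water when electricity is cheap and releasing it when electricity is expensive. Its value is the largest expected revenue that can be earned while each water level stays between zero and the capacity of its reservoir.

This value can be computed by mathematical programming, as in \cite{LWM}, or by continuous-time stochastic control, as in \cite{TDR}. In the second approach the capacities become state constraints. The classical theory of Hamilton--Jacobi--Bellman equations with such constraints, see e.g.\ \cite{K94,S86}, needs controllability at the boundary, and a large inflow can destroy it. The level-set approach of \cite{ABZ13,BPZ16} avoids this requirement by passing to an unconstrained problem with a penalty and one more state variable. Picarelli and Vargiolu applied it to pumped storage. Their main result \cite[Theorem 5.1]{PV} is the formula
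\[
V(t,x,y)=\sup\{z\le 0: W(t,x,y,z)=0\}+G(t,x),
\]
where $V$ and $W$ are the constrained and the unconstrained value, and $G$ depends only on the mean price and the maximal production rate.

The difficulty is to deduce from $W=0$ that some control satisfies the constraints exactly. In the general theory this comes from a hypothesis that the auxiliary problem has an optimal control \cite[(H4)]{BPZ16}. The proof in \cite{PV} constructs one. It extracts a weakly convergent subsequence from a minimizing sequence, applies Mazur's theorem, and forms the same convex combinations of the auxiliary martingale controls. It then extracts an almost everywhere convergent subsequence and passes to the limit in the augmented state by dominated convergence. Bouveret and Picarelli \cite[Proposition 4.1]{BP} also use weak compactness and Mazur's theorem, for controlled-loss constraints. Germain, Pham and Warin \cite[Theorem 2.11]{GPW} dispense with optimal controls, but that statement concerns constraints on the mean of the state and assumes that the value is finite.

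In this paper we prove the formula under the hypotheses of \cite{PV}, namely a nonnegative price with Lipschitz coefficients and a continuous concave production function. The proof rests on two observations. First, the martingale control can be minimized out exactly before any limit is taken. What remains is a convex continuous function of the water flows alone. Second, a minimizing sequence for this function converges in norm, provided its terms are chosen with almost least norm. The tools are It\^o's representation theorem, which \cite{PV} also uses, the inequalities of Jensen and Cauchy--Schwarz, and the completeness of $L^2$.

Both observations have precedents. Martingale representation is used to turn a bound in expectation into an almost sure bound in \cite{BEI,BPZ16,BP,PV}, and our reduced functional has the form of the auxiliary cost in \cite{GPW}. The least-norm argument is the classical proof of the Hilbert projection theorem, in the form used to show that nested nonempty closed bounded convex sets have a common point. Beiglb\"ock, Schachermayer and Veliyev \cite[Section 2.1]{BSV} use it in place of weak compactness in their proof of the Doob--Meyer theorem. Our contribution is the simplification obtained by combining the two in this order.

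Section \ref{sec:problem} describes the model. Section \ref{sec:issues} shows on an example why an arbitrary minimizing sequence is not enough; it serves only as motivation. Section \ref{sec:main} contains the theorem, its proof and its consequences for optimal controls.

\section{Statement of the problem and standing assumptions}\label{sec:problem}

Let $B$ be a one-dimensional Brownian motion on a complete probability space, and fix an initial time $t\in[0,T]$. We write $\mathbb F=(\mathcal F_s)_{s\in[t,T]}$ for the completed filtration of the increments $B_s-B_t$. Allowing the controls to observe $B$ before time $t$ as well changes neither value function, see Proposition \ref{prop:past}. Let $L^2_{\mathbb F}$ be the Hilbert space of progressively measurable processes, real or $\R^2$-valued according to context, with norm
\[
\|v\|^2:=\E\int_t^T|v_s|^2\dd s .
\]
It\^o's representation theorem \cite[Theorem 4.3.3]{O} states that every square integrable $\mathcal F_T$-measurable random variable $\xi$ can be written as
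\begin{equation}\label{eq:ito}
\xi=\E[\xi]+\int_t^T\alpha_s\dd B_s\qquad\text{for some }\alpha\in L^2_{\mathbb F}.
\end{equation}

The price $X=X^{t,x}$ solves
\[
\mathrm dX_s=b(s,X_s)\dd s+\sigma(s,X_s)\dd B_s,\qquad X_t=x\ge0 .
\]
We make the two assumptions of \cite{PV}.
\begin{itemize}
\item[\bf(H1)] The measurable functions $b,\sigma:[0,T]\times\R\to\R$ are Lipschitz continuous and of linear growth in the second variable, uniformly in the first.
\item[\bf(H2)] If $x\ge0$, then almost surely $X^{t,x}_s\ge0$ for all $s\in[t,T]$.
\end{itemize}
By (H1) there is a unique strong solution, and $\|X\|<\infty$ \cite[Theorem 5.2.1]{O}.

Let $\mathcal U$ be the set of progressively measurable processes with values in $U:=[-\underline u_1,\bar u_1]\times[0,\bar u_2]$. Given bounded measurable inflow rates $\beta_1,\beta_2$, the water levels $Y^u=Y^{t,y,u}$ under the control $u\in\mathcal U$ are
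\[
Y^u_{1,s}=y_1+\int_t^s(\beta_1(r)-u_{1,r})\dd r,\qquad
Y^u_{2,s}=y_2+\int_t^s(\beta_2(r)+u_{1,r}-u_{2,r})\dd r .
\]
Put $K:=[0,\bar y_1]\times[0,\bar y_2]$. A control is admissible, written $u\in\Uad$, if almost surely $Y^u_s\in K$ for all $s\in[t,T]$.

The production rate is a \emph{continuous concave} function $\kappa:U\to\R$. This covers the choice made in \cite{PV},
\[
\kappa(u)=u_2+c(u_1),\qquad c(a)=\min(a,\gamma a),\quad\gamma>1,
\]
and also the variant allowed there, in which $c$ is any concave function on $\R$ with $c(0)=0$. With the convention $\sup\emptyset=-\infty$, the value function is
\begin{equation}\label{eq:V}
V(t,x,y):=\sup_{u\in\Uad}\E\int_t^TX_s\,\kappa(u_s)\dd s .
\end{equation}

\section{Almost admissible controls: compactness issues}\label{sec:issues}

Without controllability, a control that almost respects the constraints can be far from every admissible control. Take $t=0$, $T=1$ and
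\[
X\equiv1,\qquad\beta_1=\beta_2\equiv1,\qquad U=[-1,2]\times[0,2],\qquad K=[0,1]^2,\qquad y=(1,1).
\]
Every control satisfies $Y^u_{1,s}+Y^u_{2,s}=2+\int_0^s(2-u_{2,r})\dd r\ge2$. Admissibility therefore forces $Y^u\equiv(1,1)$, and the only admissible control is $u^\circ\equiv(1,2)$.

Now consider $v^n_s:=(1+\cos(2\pi ns),2)$ for $n\ge1$. Then
\[
Y^{v^n}_s=(1,1)+\frac{\sin(2\pi ns)}{2\pi n}\,(-1,1)
\]
stays within distance $1/(2\pi n)$ of $K$. For $c(a)=\min(a,\gamma a)$, each $v^n$ earns the optimal revenue $3$. Yet $\|v^n-u^\circ\|^2=1/2$, and $\|v^n-v^m\|=1$ for $n\ne m$, so no subsequence converges in norm.

The oscillations are, however, visible in the norm: $\|v^n\|^2=\|u^\circ\|^2+1/2$. This suggests discarding them by preferring controls of small norm.

\section{The level-set formula without controllability assumptions}\label{sec:main}

Let $\bar\kappa:=\max_U\kappa$, let $d_K$ be the Euclidean distance to $K$, and write $a^+:=\max(a,0)$. For $z\in\R$, $u\in\mathcal U$ and real-valued $\alpha\in L^2_{\mathbb F}$, set
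\[
\xi^u:=\int_t^TX_s\big(\kappa(u_s)-\bar\kappa\big)\dd s,\qquad
Z_T^{z,u,\alpha}:=z-\xi^u+\int_t^T\alpha_s\dd B_s .
\]
The level-set function of \cite{PV} is
\begin{equation}\label{eq:W}
W(t,x,y,z):=\inf_{(u,\alpha)\in\mathcal U\times L^2_{\mathbb F}}
\E\bigg[\big(Z_T^{z,u,\alpha}\big)^++\int_t^Td_K(Y^u_s)\dd s\bigg].
\end{equation}

\begin{theo}[{\cite[Theorem 5.1]{PV}}]\label{teo:main}
Assume (H1) and (H2), and let $\kappa$ be continuous and concave. For all $t\in[0,T]$, $x\ge0$ and $y\in K$,
\begin{equation}\label{eq:main}
V(t,x,y)=\sup\{z\le0:W(t,x,y,z)=0\}+G(t,x),
\end{equation}
where $G(t,x):=\bar\kappa\,\E\int_t^TX^{t,x}_s\dd s$. This includes the case $\Uad=\emptyset$.
\end{theo}

\begin{proof}
We omit $(t,x,y)$ from the notation. For $u\in\mathcal U$ define
\[
J(u):=\E[\xi^u],\qquad D(u):=\E\int_t^Td_K(Y^u_s)\dd s,\qquad F_z(u):=(z-J(u))^++D(u).
\]
Here $\xi^u$ is square integrable by (H1) and nonpositive by (H2). Since $K$ is closed and $Y^u$ has continuous paths, $D(u)=0$ if and only if $u\in\Uad$.

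\smallskip
\emph{Step 1: elimination of $\alpha$.} The variable $Z_T^{z,u,\alpha}$ has mean $z-J(u)$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\big[(Z_T^{z,u,\alpha})^+\big]\ge(z-J(u))^+ .
\end{equation}
If $\alpha$ represents $\xi^u$ as in \eqref{eq:ito}, then $Z_T^{z,u,\alpha}$ is constant and equality holds. Hence
\begin{equation}\label{eq:reduced}
W(z)=\inf_{u\in\mathcal U}F_z(u).
\end{equation}

\smallskip
\emph{Step 2: this infimum is attained.} The set $\mathcal U$ is closed, bounded and convex in $L^2_{\mathbb F}$. The function $F_z$ is convex: $J$ is concave because $X\ge0$ and $\kappa$ is concave, and $D$ is convex because $Y^u$ is affine in $u$ and $d_K$ is convex. It is also continuous. Indeed, for each $\varepsilon>0$ uniform continuity gives $|\kappa(p)-\kappa(q)|\le\varepsilon+C_\varepsilon|p-q|$ on $U$, and $|Y^u_s-Y^v_s|\le2\int_t^T|u_r-v_r|\dd r$. By Cauchy--Schwarz,
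\[
|F_z(u)-F_z(v)|\le\|X\|\big(\varepsilon\sqrt T+C_\varepsilon\|u-v\|\big)+2T^{3/2}\|u-v\| .
\]

The sets $A_n:=\{u\in\mathcal U:F_z(u)\le W(z)+1/n\}$ are nonempty, convex and decreasing. Thus $\rho_n:=\inf_{u\in A_n}\|u\|^2$ increases to a limit $\rho$, which is finite because $\mathcal U$ is bounded. Choose $u^n\in A_n$ with $\|u^n\|^2\le\rho+1/n$. For $m\ge n$ the midpoint of $u^n$ and $u^m$ lies in $A_n$, so
\[
\|u^n-u^m\|^2=2\|u^n\|^2+2\|u^m\|^2-4\Big\|\frac{u^n+u^m}{2}\Big\|^2\le4(\rho-\rho_n)+\frac4n .
\]
Therefore $(u^n)$ is a Cauchy sequence. Its limit $u^*$ lies in $\mathcal U$, and $F_z(u^*)=W(z)$ by continuity.

\smallskip
\emph{Step 3: conclusion.} By Steps 1 and 2, $W(z)=0$ if and only if $F_z(u)=0$ for some $u\in\mathcal U$. This means that $z\le J(u)$ for some $u\in\Uad$. Since $J\le0$, we obtain
\[
\sup\{z\le0:W(z)=0\}=\sup_{u\in\Uad}J(u)=V-G .\qedhere
\]
\end{proof}

The proof also yields optimal controls. Part (ii) below is \cite[Corollary 5.2]{PV}. Part (i) is stated in \cite[Corollary 5.1]{PV} for the points where $W=0$.

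\begin{cor}
Under the assumptions of Theorem \ref{teo:main}, the following hold.
\begin{itemize}
\item[(i)] The infimum in \eqref{eq:W} is attained for every $z\in\R$.
\item[(ii)] If $\Uad\ne\emptyset$, the supremum in \eqref{eq:main} is attained at $z^*:=V(t,x,y)-G(t,x)$. If $(u,\alpha)$ is optimal in \eqref{eq:W} at $z^*$, then $u$ is admissible and optimal in \eqref{eq:V}.
\end{itemize}
\end{cor}

\begin{proof}
For (i), take $u^*$ from Step 2 and the process $\alpha$ that represents $\xi^{u^*}$. For (ii), \eqref{eq:reduced} shows that $W$ is $1$-Lipschitz in $z$. Its zero set is therefore closed, and $W(z^*)=0$. If $(u,\alpha)$ is optimal at $z^*$, then \eqref{eq:jensen} gives $F_{z^*}(u)=0$. Thus $u\in\Uad$ and $J(u)\ge z^*$.
\end{proof}

\begin{rem}
The same proof applies to the single-reservoir model of \cite{PV}, where $U=[0,\bar u]$, $K=[0,\bar y]$ and $\kappa(u)=u$. When $t<T$ it also applies to $y\notin K$, and both sides of \eqref{eq:main} are then $-\infty$.
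\end{rem}

\begin{rem}
Concavity cannot simply be dropped. In the example of Section \ref{sec:issues}, take $c(a)=a^2$. Then $V=3$ and $G=6$, while each $v^n$ earns $7/2$. The pairs $(v^n,0)$ show that $W(-5/2)=0$, so the right-hand side of \eqref{eq:main} is at least $7/2$.
\end{rem}

In \cite{PV} the filtration is introduced as that of $B$ itself, whereas martingale representation is applied in the form \eqref{eq:ito}, which presupposes a trivial $\sigma$-field at time $t$. We close by checking that this distinction has no effect.

\begin{prop}\label{prop:past}
Let $\mathbb G=(\mathcal G_s)_{s\in[0,T]}$ be the completed filtration of $B$. Define $V'$ and $W'$ by \eqref{eq:V} and \eqref{eq:W}, using $\mathbb G$-progressively measurable controls. Under the assumptions of Theorem \ref{teo:main}, $V'=V$ and $W'=W$. In particular, \eqref{eq:main} holds for $V'$ and $W'$.
\end{prop}

\begin{proof}
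Clearly $V'\ge V$ and $W'\le W$. Let $u$ be a $U$-valued $\mathbb G$-progressive process. Its optional projection on $\mathbb F$ \cite[Theorem IV.5.6]{RY} is a process $\hat u\in\mathcal U$ such that $\hat u_s=\E[u_s\mid\mathcal F_s]$ almost surely for each $s$. The increments of $B$ after time $s$ are independent of $\mathcal G_s$, so $\hat u_s=\E[u_s\mid\mathcal F_T]$. By Fubini's theorem, $Y^{\hat u}_s=\E[Y^u_s\mid\mathcal F_T]$. As $X$ is nonnegative and $\mathcal F_T$-measurable, the conditional Jensen inequality gives
\[
J(\hat u)\ge J(u),\qquad D(\hat u)\le D(u).
\]
Hence $V'\le V$. Moreover, \eqref{eq:jensen} remains valid for $\mathbb G$-progressive pairs $(u,\alpha)$. The cost of such a pair is thus at least $F_z(u)\ge F_z(\hat u)\ge W(z)$, by \eqref{eq:reduced}. Hence $W'\ge W$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ABZ13}
A.~Altarovici, O.~Bokanowski, and H.~Zidani.
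\newblock A general Hamilton--Jacobi framework for non-linear state-constrained control problems.
\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 19:337--357, 2013.

\bibitem{BSV}
M.~Beiglb\"ock, W.~Schachermayer, and B.~Veliyev.
\newblock A short proof of the Doob--Meyer theorem.
\newblock {\em Stochastic Processes and their Applications}, 122(4):1204--1209, 2012. arXiv:1012.5292.

\bibitem{BPZ16}
O.~Bokanowski, A.~Picarelli, and H.~Zidani.
\newblock State-constrained stochastic optimal control problems via reachability approach.
\newblock {\em SIAM Journal on Control and Optimization}, 54(5):2568--2593, 2016.

\bibitem{BEI}
B.~Bouchard, R.~Elie, and C.~Imbert.
\newblock Optimal control under stochastic target constraints.
\newblock {\em SIAM Journal on Control and Optimization}, 48(5):3501--3531, 2010.

\bibitem{BP}
G.~Bouveret and A.~Picarelli.
\newblock A level-set approach for stochastic optimal control problems under controlled-loss constraints.
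\newblock arXiv:1810.04267.

\bibitem{GPW}
M.~Germain, H.~Pham, and X.~Warin.
\newblock A level-set approach to the control of state-constrained McKean--Vlasov equations: application to renewable energy storage and portfolio selection.
\newblock arXiv:2112.11059.

\bibitem{K94}
M.~A. Katsoulakis.
\newblock Viscosity solutions of second-order fully nonlinear elliptic equations with state constraints.
\newblock {\em Indiana University Mathematics Journal}, 43(2):493--520, 1994.

\bibitem{LWM}
N.~L\"ohndorf, D.~Wozabal, and S.~Minner.
\newblock Optimizing trading decisions for hydro storage systems using approximate dual dynamic programming.
\newblock {\em Operations Research}, 61(4):810--823, 2013.

\bibitem{O}
B.~{\O}ksendal.
\newblock {\em Stochastic Differential Equations}.
\newblock Springer, sixth edition, 2003.

\bibitem{PV}
A.~Picarelli and T.~Vargiolu.
\newblock Optimal management of pumped hydroelectric production with state constrained optimal control.
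\newblock {\em Journal of Economic Dynamics and Control}, 126:103940, 2021. Statement numbers refer to arXiv:1909.06854.

\bibitem{RY}
D.~Revuz and M.~Yor.
\newblock {\em Continuous Martingales and Brownian Motion}.
\newblock Springer, third edition, 1999.

\bibitem{S86}
H.~M. Soner.
\newblock Optimal control with state-space constraint. I.
\newblock {\em SIAM Journal on Control and Optimization}, 24(3):552--561, 1986.

\bibitem{TDR}
M.~Thompson, M.~Davison, and H.~Rasmussen.
\newblock Valuation and optimal operation of electric power plants in competitive markets.
\newblock {\em Operations Research}, 52(4):546--562, 2004.

\end{thebibliography}
\end{document}
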